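# A SHORT PROOF OF THE CURSE OF DIMENSIONALITY FOR EXPONENTIAL TILTING ON GAUSSIAN BOXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential tilting is a standard way to estimate rare-event probabilities by importance sampling (IS). For a Gaussian vector hitting an infinite box, Bai, Dieker, and Lam gave an exact formula and two bounds for the relative second moment of the estimator that shifts the mean to the corner. These show polynomial growth in the rarity parameter, with degree half the dimension. We give a shorter, self-contained proof that also improves both bounds. One substitution yields the formula, monotonicity yields the lower bound, and one use of Jensen's inequality yields the upper bound. We assume that the tilting vector has positive entries. The original proof uses this condition although the original statement omits it, and we show that the statement is undefined or false whenever the condition fails.

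## 1 INTRODUCTION

A small probability is expensive to estimate by direct simulation, because few runs reach the event. Importance sampling (IS) draws from a distribution that reaches it more often and reweights the output by a likelihood ratio (Juneja and Shahabuddin 2006). In light-tailed models, this distribution is usually built by exponential tilting (Siegmund 1976; Sadowsky and Bucklew 1990). The usual goal is *asymptotic optimality*, meaning subexponential growth of the relative error in a rarity parameter $\gamma$.

Bai, Dieker, and Lam (2023), henceforth BDL, showed that this guarantee can conceal a severe dependence on the dimension $d$. Their Theorem 1 concerns a Gaussian vector hitting an infinite box, with the mean shifted to the corner. When the tilting vector has positive entries, the second moment of the estimator exceeds the squared probability by a factor of order $\gamma^{d/2}$. We know of no other proof of their theorem. Related recent work assumes that the event has a smooth boundary at its most likely point, which excludes a corner. In that setting, Li et al. (2026) find sharp asymptotics for the mean-shift estimator, and Wang, Katsevich, and Tong (2026) give non-asymptotic bounds for a different sampler.

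In this paper, we simplify the proof of BDL's theorem through two observations. First, the probability is the first moment of the estimator, so one computation under the IS measure gives both moments. Second, the two resulting integrals can be compared with each other. The lower bound, which expresses the curse of dimensionality, then needs no Gaussian tail estimate, and the upper bound needs only one, which we prove in a line. Both bounds improve as a result. Like the original proof, ours needs the tilting vector to have positive entries.

The tools are classical. Centering at the tilting point and removing the exponential factor is standard in sharp large deviations (Bahadur and Ranga Rao 1960; Ney 1983), and Li et al. (2026) also use it for IS moments. The integral that results is a multivariate Mills ratio, studied under the same positivity condition by Savage (1962); see also Hashorva and Hüsler (2003). Steck (1979) bounded such ratios from below by Jensen's inequality. Our scalar estimate rests on a standard integral for the error function (Abramowitz and Stegun 1964, Section 7.4), and it also follows from the inequality of Birnbaum (1942). The contribution here is the shorter route to the theorem, which relies on none of these results.

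Section 2 sets up the problem and recalls the known result. Section 3 gives the proof and then shows that the positivity condition is necessary. Section 4 compares the two proofs.

## 2 BACKGROUND

### 2.1 Importance Sampling by Exponential Tilting

Throughout, $\gamma>0$, $\lambda,a\in\mathbb{R}^d$, and $\Sigma\in\mathbb{R}^{d\times d}$ is positive definite. Vector inequalities are read entrywise. The vector $X_\gamma$ has law $N(\gamma\lambda,\gamma\Sigma)$ under the original measure $P$ and law $N(\gamma a,\gamma\Sigma)$ under the IS measure $\tilde P$. The target probability and its estimator are

$$p=P\left(\tfrac1\gamma X_\gamma\ge a\right),\qquad Z=\mathbb{I}\left(\tfrac1\gamma X_\gamma\ge a\right)\frac{\mathrm dP}{\mathrm d\tilde P}.$$

Thus $\tilde E(Z)=p$, and the squared relative error is $\tilde E(Z^2)/p^2-1$.

Let $s=\Sigma^{-1}(a-\lambda)$ be the tilting vector. Under $P$, the density of $X_\gamma/\gamma$ is proportional to $e^{-\gamma I}$, where the rate function $I(y)=\frac12(y-\lambda)^\top\Sigma^{-1}(y-\lambda)$ satisfies

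$$I(a+h)=I(a)+s^\top h+\tfrac12h^\top\Sigma^{-1}h.\tag{1}$$

Dividing by the density under $\tilde P$ cancels the quadratic term. With $Y=(X_\gamma-\gamma a)/\sqrt\gamma$, we therefore have

$$Z=e^{-\gamma I(a)}\,e^{-\sqrt\gamma\,s^\top Y}\,\mathbb{I}(Y\ge0),\qquad Y\sim N(0,\Sigma)\text{ under }\tilde P.\tag{2}$$

### 2.2 The Known Result

Let $\lambda_{max}$ be the largest eigenvalue of $\Sigma^{-1}$ and let $\mathbf 1=(1,\dots,1)^\top$. When no $s_i$ vanishes, put $\tilde x_i=x_i/(\sqrt\gamma s_i)$ and define

$$K=\gamma^{d/2}\left(\frac{\sqrt{2\pi}}2\right)^d|\Sigma|^{1/2}\prod_{i=1}^ds_i,\qquad c_i=\frac{\lambda_{max}}{\gamma s_i^2},$$

$$J_k=\int_{x\ge0}\exp\left\{-\frac1{2k^2}\tilde x^\top\Sigma^{-1}\tilde x-x^\top\mathbf 1\right\}\mathrm dx,\qquad k=1,2.$$

In this notation, the conclusions of Theorem 1 in BDL are

$$\frac{\tilde E(Z^2)}{p^2}=K\,\frac{J_2}{J_1^2}\tag{3}$$

and

$$K\prod_{i=1}^d\left(1+\frac{c_i}4\right)^{-1}\le\frac{\tilde E(Z^2)}{p^2}\le K\prod_{i=1}^d(1+c_i)^2.\tag{4}$$

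The hypothesis printed there is $a>\lambda$, but the proof of their Lemma 2 explicitly uses $s>0$. The two conditions agree for diagonal $\Sigma$, but not in general. We assume $s>0$ and do not need $a>\lambda$. Section 3.2 shows that this correction is unavoidable.

## 3 EXPONENTIAL TILTING TO THE CORNER OF A BOX

### 3.1 The Formula and the Bounds

We begin with the first two moments of the estimator.

**Lemma 1** In the setting of Section 2, suppose that $s>0$. Then for $k=1,2$,

$$\tilde E(Z^k)=\frac{e^{-k\gamma I(a)}}{(2k)^dK}\,J_k.$$

*Proof.* By (2),

$$\tilde E(Z^k)=\frac{e^{-k\gamma I(a)}}{(2\pi)^{d/2}|\Sigma|^{1/2}}\int_{y\ge0}\exp\left\{-\tfrac12y^\top\Sigma^{-1}y-k\sqrt\gamma\,s^\top y\right\}\mathrm dy.$$

Substitute $x_i=k\sqrt\gamma s_iy_i$, so that $y=\tilde x/k$. Since $s>0$, the domain becomes $\{x\ge0\}$ and $\mathrm dx=k^d\gamma^{d/2}\left(\prod_is_i\right)\mathrm dy$. □

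The main result follows by comparing the two integrals.

**Theorem 1** In the setting of Section 2, suppose that $s>0$. Then for every $d\ge1$ and $\gamma>0$,

$$K\;\le\;\frac{\tilde E(Z^2)}{p^2}=K\,\frac{J_2}{J_1^2}\;\le\;K\prod_{i=1}^d(1+2c_i).\tag{5}$$

In particular, (3) and (4) hold.

*Proof.* The equality follows from Lemma 1 and $p=\tilde E(Z)$.

The integrand of $J_k$ increases with $k$ and is at most $e^{-x^\top\mathbf 1}$, which integrates to one. Hence $0<J_1\le J_2\le1$, and so

$$1\le J_2/J_1^2\le J_1^{-2}.$$

This gives the lower bound. For the upper bound, we use $\tilde x^\top\Sigma^{-1}\tilde x\le\sum_ic_ix_i^2$ to get

$$J_1\ge\prod_{i=1}^d\int_0^\infty e^{-t-c_it^2/2}\,\mathrm dt=\prod_{i=1}^d\int_0^\infty\frac{e^{-u}\,\mathrm du}{\sqrt{1+2c_iu}}\ge\prod_{i=1}^d\frac1{\sqrt{1+2c_i}}.\tag{6}$$

Here $u=t+c_it^2/2$, so that $\mathrm du/\mathrm dt=1+c_it=\sqrt{1+2c_iu}$. The last step is Jensen's inequality for the convex function $u\mapsto(1+2c_iu)^{-1/2}$ and the density $e^{-u}$, whose mean is one. This proves (5).

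Finally, (4) follows from $(1+c_i/4)^{-1}<1$ and $1+2c_i<(1+c_i)^2$. □

For fixed $d,\lambda,\Sigma,a$ with $s>0$, the quantity $K$ is a constant multiple of $\gamma^{d/2}$, and each $c_i$ tends to zero as $\gamma\to\infty$. Thus $K$ is both the exact asymptotic value of $\tilde E(Z^2)/p^2$ and a lower bound for it at every $\gamma$. Since (5) is non-asymptotic, it also applies when the dimension grows.

**Example 1** As in BDL's example, let $\lambda=0$, let $\Sigma$ be the identity, and let $a=r\mathbf 1$ with $r>0$. Then (5) reads

$$\left(\frac{\pi\gamma r^2}2\right)^{d/2}\le\frac{\tilde E(Z^2)}{p^2}\le\left(\frac{\pi\gamma r^2}2\right)^{d/2}\left(1+\frac2{\gamma r^2}\right)^d.$$

The ratio of the two bounds tends to one whenever $d=o(\gamma r^2)$.

### 3.2 When the Tilting Vector Is Not Positive

This subsection justifies the hypothesis $s>0$ and plays no part in the proof above. We first check that $a>\lambda$ cannot replace it.

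**Example 2** Take

$$\lambda=0,\qquad a=\begin{pmatrix}1\\3\end{pmatrix},\qquad\Sigma^{-1}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

Then $a>\lambda$, but $s=(-1,5)^\top$ and $K<0$. Both (3) and the upper bound in (4) would make $\tilde E(Z^2)$ negative.

The failure goes beyond the sign of $K$. If any entry of $s$ is negative, the corner is not the most likely point of the box, and the relative error grows exponentially.

**Proposition 1** In the setting of Section 2.1, fix $d,\lambda,\Sigma,a$ and suppose that $s_j<0$ for some $j$. Then there is $\delta>0$ such that $\tilde E(Z^2)/p^2\ge e^{\delta\gamma}$ for all sufficiently large $\gamma$.

*Proof.* Write $W=X_\gamma/\gamma$ and $\mathscr E=\{y:y\ge a\}$. By (1), a small step from $a$ in the positive $j$-th coordinate direction lowers $I$. By continuity, there is $b>a$ with $I(b)<I(a)$. Choose open balls $U$ and $V$, centered at $b$ and $a$ respectively, with a common radius $\varepsilon$ so small that $U\subset\mathscr E$ and $\sup_UI<\inf_VI$.

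The balls are disjoint and have equal volume, and the density of $W$ under $P$ is larger on $U$ than on $V$. Therefore

$$P(W\in V)\le P(W\in U)\le P(W\in\mathscr E\setminus V).$$

It follows that $p\le2P(W\in\mathscr E\setminus V)=2\tilde E\big(Z\,\mathbb{I}(W\notin V)\big)$. The Cauchy–Schwarz inequality now gives

$$p^2\le4\,\tilde E(Z^2)\,\tilde P\left(\|Y\|^2\ge\gamma\varepsilon^2\right).$$

Since $Y\sim N(0,\Sigma)$ under $\tilde P$, the expectation $\tilde E(e^{\eta\|Y\|^2})$ is finite for small $\eta>0$ and does not depend on $\gamma$. By Markov's inequality, the last probability is $O(e^{-\eta\varepsilon^2\gamma})$. □

If some $s_i$ is zero, then (3) and (4) are undefined. If none is zero and some entry is negative, then $J_1,J_2\to1$ as $\gamma\to\infty$ by dominated convergence. The right-hand sides of (3) and (4) are then $O(\gamma^{d/2})$, so Proposition 1 shows that both statements fail for all large $\gamma$. Hence, for given $\lambda,\Sigma,a$, the conclusions (3) and (4) hold for all $\gamma>0$ if and only if $s>0$.

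## 4 CONCLUSION AND DISCUSSION

We have proved BDL's formula and strictly stronger versions of both their bounds, under the necessary condition that the tilting vector has positive entries.

The original derivation of the formula completes a square to express the second moment through a third Gaussian measure. It then imports a box-probability formula from the proof of Lemma 7.1 in Bai et al. (2022) and applies it under two measures. The single substitution in our Lemma 1 replaces these steps.

The original derivation of the bounds makes four estimates, an upper and a lower one for each of $J_1$ and $J_2$. These use both extreme eigenvalues of $\Sigma^{-1}$, further completions of squares, and the two-sided Gaussian tail inequalities of Gordon (1941). Here the pointwise comparison behind $J_1\le J_2\le1$ leaves only the estimate (6).

The shorter argument also shows where the dimension enters. Under the IS measure, $Y$ fluctuates on a scale of order one, while the weight in (2) decays on a scale of order $\gamma^{-1/2}$ along each edge of the box. The factor $\gamma^{d/2}$ is the Jacobian between these two scales.

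## REFERENCES

Abramowitz, M., and I. A. Stegun, eds. 1964. *Handbook of Mathematical Functions*. Washington, D.C.: National Bureau of Standards.

Bahadur, R. R., and R. Ranga Rao. 1960. "On Deviations of the Sample Mean". *The Annals of Mathematical Statistics* 31(4):1015–1027.

Bai, Y., A. B. Dieker, and H. Lam. 2023. "Curse of Dimensionality in Rare-Event Simulation". In *Proceedings of the 2023 Winter Simulation Conference*, edited by C. G. Corlu, S. R. Hunter, H. Lam, B. S. Onggo, J. Shortle, and B. Biller. Piscataway, New Jersey: Institute of Electrical and Electronics Engineers, Inc.

Bai, Y., Z. Huang, H. Lam, and D. Zhao. 2022. "Rare-Event Simulation for Neural Network and Random Forest Predictors". *ACM Transactions on Modeling and Computer Simulation* 32(3):1–33.

Birnbaum, Z. W. 1942. "An Inequality for Mill's Ratio". *The Annals of Mathematical Statistics* 13(2):245–246.

Gordon, R. D. 1941. "Values of Mills' Ratio of Area to Bounding Ordinate and of the Normal Probability Integral for Large Values of the Argument". *The Annals of Mathematical Statistics* 12(3):364–366.

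Hashorva, E., and J. Hüsler. 2003. "On Multivariate Gaussian Tails". *Annals of the Institute of Statistical Mathematics* 55(3):507–522.

Juneja, S., and P. Shahabuddin. 2006. "Rare-Event Simulation Techniques: An Introduction and Recent Advances". *Handbooks in Operations Research and Management Science* 13:291–350.

Li, M., H. Reimann, T. Schorlepp, and G. Stadler. 2026. "Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events". arXiv preprint arXiv:2610.27434.

Ney, P. 1983. "Dominating Points and the Asymptotics of Large Deviations for Random Walk on $\mathbb{R}^d$". *The Annals of Probability* 11(1):158–167.

Sadowsky, J. S., and J. A. Bucklew. 1990. "On Large Deviations Theory and Asymptotically Efficient Monte Carlo Estimation". *IEEE Transactions on Information Theory* 36(3):579–588.

Savage, I. R. 1962. "Mills' Ratio for Multivariate Normal Distributions". *Journal of Research of the National Bureau of Standards* 66B(3):93–96.

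Siegmund, D. 1976. "Importance Sampling in the Monte Carlo Study of Sequential Tests". *The Annals of Statistics* 4(4):673–684.

Steck, G. P. 1979. "Lower Bounds for the Multivariate Normal Mills' Ratio". *The Annals of Probability* 7(3):547–551.

Wang, Q., A. Katsevich, and S. Tong. 2026. "Geometry-Informed Importance Sampling for Rare Events". arXiv preprint arXiv:2610.27442.
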